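# When the I-Divergences of the Iterative Proportional Fitting Procedure Determine the Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The progress of the iterative proportional fitting procedure (IPF procedure) can be recorded by one number per cycle, the I-divergence of a column-fitted matrix relative to its row-fitted successor. We ask what these numbers reveal about the matrices. Fix a connected zero pattern that admits $k\ge2$ linearly independent rows. For almost all input matrices and marginals, we prove that any tail of the divergence sequence determines the marginals and the whole IPF sequence from its second step on, whether or not the procedure converges. Uniqueness holds among all problems with at most $k$ rows, up to permutations and the merging of proportional columns. The same is true for almost all positive $k\times\ell$ matrices, $2\le k\le\ell$, with arbitrary prescribed marginals. If the number of columns is bounded as well, finitely many divergences suffice. The proof combines the theorem of Gietl and Reffel (2013) on accumulation points with o-minimality and the transcendence theorem of Ax (1971).

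**Keywords** Iterative proportional fitting · I-divergence · Inverse problem · Identifiability · Ax–Schanuel theorem · O-minimality

**Mathematics Subject Classification** 62H17 · 62B10 · 65F35 · 03C64

## 1. Introduction

The iterative proportional fitting procedure (IPF procedure) rescales the rows and the columns of a nonnegative $k\times\ell$ matrix $A$ in turn, aiming at row marginals $r$ and column marginals $c$. Its progress along the resulting matrices $A(t)$ is measured by the I-divergences

$$D(t):=\mathrm I\,(A(t)\mid A(t+1))=\sum_i a_{i+}(t)\log\frac{a_{i+}(t)}{r_i},\qquad t=0,2,4,\dots \tag{1.1}$$

Suppose that the matrices and the marginals are withheld and only these numbers are reported. How much of the problem do they give away?

The question is prompted by Gietl and Reffel (2013). They identify the limit of $D(t)$, base a stopping rule on it, and picture the procedure as a sequence of orthogonal projections with $D(t)$ as squared distance. That picture suggests a modest answer. For two affine subspaces, the successive distances depend only on the gap, the principal angles and one amplitude per angle. This makes at most $2k-1$ numbers here, whereas a positive matrix $A(2)$ and the marginals have $k\ell+k$ parameters.

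We show that for generic data with connected support and linearly independent rows, all of these parameters are determined. Call a problem *nondegenerate* if $k\ge2$ and its row sums at steps $2,4,\dots$ obey no algebraic relation beyond having total $c_+$. Assume also that the row marginals are distinct, or that $A$ can be scaled exactly to the marginals once their totals are matched. Then every problem with at most $k$ rows and eventually the same divergences has the same marginals and the same matrices $A(t)$, $t\ge2$, up to permutations and the merging of proportional columns (Theorem 5.3). In particular, it has the same accumulation points. Nothing else is assumed about the competing problem. Neither nondegeneracy nor the bound on the number of rows can be omitted.

The procedure goes back to Kruithof (1937) and Deming and Stephan (1940), and its I-divergence geometry was developed by Csiszár (1975) and Csiszár and Tusnády (1984). The accumulation points are described further by Aas (2014), Brossard and Leuridan (2018) and Baradat and Ventre (2022). Many papers pass from the data to the decay of the error, among them Knight (2008), Léger (2021) and Wang (2026). We know little work in the opposite direction. Knight's formula for the asymptotic rate lets one read off a single singular value of the limit. Cohen and Nathanson (2019) prove that an error which vanishes eventually vanishes after two steps, and our Lemma 3.2 adapts their argument. O-minimality has been applied to orbits by Scanlon (2011), and Sontag (2002) bounds the number of experiments needed to separate distinguishable parameters of analytic systems. The main issue here is whether the parameters are distinguishable at all.

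Section 2 proves a theorem on sums of logarithms along orbits of rational maps. Section 3 collects properties of the IPF procedure, and Section 4 shows that nondegeneracy is generic in two families of problems. Section 5 contains the identifiability theorem. Section 6 turns to finitely many divergences.

A subscript $+$ stands for summation over the index it replaces. Products, quotients and logarithms of vectors are taken entrywise. A *weight matrix* is a nonnegative matrix without zero rows or columns, and $A\approx B$ means that $A$ and $B$ have the same support. A support is *connected* if its bipartite graph of rows and columns is. A subspace of $\mathbb R^s$ is *rational* if it is spanned by integer vectors. A *progression* is an infinite arithmetic progression.

## 2. Logarithms along orbits of rational maps

Let $\Omega=\mathbb R_{>0}^m$. A function on $\Omega$ is *regular* if it is a quotient of real polynomials whose denominator has no zero in $\Omega$. A map is regular if its coordinates are.

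### 2.1. O-minimality and transcendence

*Definable* means definable in the structure $\mathbb R_{\mathrm{an},\exp}$. Semialgebraic sets and the logarithm are definable, and definability is preserved by Boolean operations, projections and composition. Every definable set is a finite disjoint union of *cells*, which are definable analytic manifolds, each analytically diffeomorphic to some $\mathbb R^e$ (van den Dries and Miller 1994). We use the resulting dimension theory freely (van den Dries 1998). The following consequence is of a standard type, compare Tougeron (1991).

**Lemma 2.1** (Finite subfamilies). *Let $X\subseteq\Omega$ be definable. Every family of definable analytic functions on $\Omega$ has a finite subfamily with the same common zeros in $X$.*

*Proof.* We use induction on $\dim X$ and may assume that $X$ is a cell. If all the functions vanish on $X$, there is nothing to prove. Otherwise the zero set of one of them has empty interior in $X$, by the identity theorem. This set is empty or of smaller dimension, and the induction hypothesis applies to it. ∎

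We also need the theorem of Ax (1971, Theorem 3) in the following weakened form. Let $w_1,\dots,w_\mu$ be positive analytic functions on $\mathbb R^e$ such that no nontrivial product of integer powers of them is constant. Then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(w_1,\dots,w_\mu,\log w_1,\dots,\log w_\mu)\ge\mu. \tag{2.1}$$

### 2.2. Rational subspaces

Inequality (2.1) concerns functions, whereas our information consists of a sequence of numbers. The next theorem bridges this gap.

**Theorem 2.2** (Rational subspace property). *Let $F:\Omega\to\Omega$, $f:\Omega\to\mathbb R^s$ and $g:\Omega\to\mathbb R^s_{>0}$ be regular. Assume that $\log g(F^n(z))$ converges in $\mathbb R^s$ for every $z\in\Omega$. Let $z_n=F^n(z_0)$ be an orbit with*

$$\langle f(z_n),\log g(z_n)\rangle=0\quad\text{for all }n\ge0.$$

*Then there are $n_0\ge0$ and $q\ge1$ such that every progression $S=\{n_1,n_1+q,\dots\}$ with $n_1\ge n_0$ admits a rational subspace $W\subseteq\mathbb R^s$ satisfying*

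$$f(z_n)\in W\quad\text{and}\quad\log g(z_n)-\log g(z_{n'})\in W^\perp\qquad\text{for all }n,n'\in S. \tag{2.2}$$

*Proof.* (i) *An irreducible variety.* The Zariski closures in $\mathbb C^m$ of the tails of the orbit decrease, so they equal a fixed set $Z$ from some index $n_0$ on. Let $V_1,\dots,V_q$ be the irreducible components of $Z$. The points $z_n\in V_a$ with $n\ge n_0$ are Zariski dense in $V_a$. Hence $F$ restricts to a rational map on $V_a$, and the closure $V_a^+$ of its image is irreducible.

The $q$ sets $V_a^+$ have union $Z$, so $V_a\mapsto V_a^+$ permutes the components. Since $z_n\in V_a$ implies $z_{n+1}\in V_a^+$, one cycle of this permutation contains the whole tail. The permutation is therefore a single cycle.

Given $n_1\ge n_0$, choose a component $V$ containing $z_{n_1}$. The points $z_n$, $n\in S$, lie in $V$. They are Zariski dense in $V$, because the remaining points of the tail lie in other components. Put

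$$X:=V\cap\Omega,\qquad G:=F^q,\qquad K:=\mathbb C(V).$$

Then $G(X)\subseteq X$, and $G$ is dominant on $V$. Thus $\tau e:=e\circ G$ defines an injective endomorphism of the field $K$ that fixes $\mathbb C$.

(ii) *A Zariski dense cell.* Let $Y$ be the set of common zeros in $X$ of the functions $\langle f,\log g\rangle\circ G^n$, $n\ge0$. It is definable by Lemma 2.1 and contains $z_n$ for all $n\in S$. As $V$ is irreducible, one of the finitely many cells of $Y$, say $U$, is Zariski dense in $V$. Restriction embeds $K$ in the field $\mathcal L$ of quotients of complex-valued analytic functions on $U$.

(iii) *Logarithms satisfy few relations.* Let $\Gamma$ be the multiplicative group of restrictions to $X$ of positive regular functions, taken modulo constants. It is a subgroup of $K^*/\mathbb C^*$. Taking divisors on a normal projective model of $V$ embeds $K^*/\mathbb C^*$ in a free abelian group, so $\Gamma$ is free abelian. Consider the $K$-linear map

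$$\Lambda:K\otimes_{\mathbb Z}\Gamma\to\mathcal L/K,\qquad e\otimes[w]\mapsto e\log w.$$

Take finitely many basis elements $[w_1],\dots,[w_\mu]$ of $\Gamma$, and suppose that their $K$-span meets $\ker\Lambda$ in dimension $\mu'$. Then $K(\log w_1,\dots,\log w_\mu)$ is generated over $K$ by $\mu-\mu'$ elements. Since $U$ is Zariski dense, inequality (2.1) applies on $U$ and gives $\mu\le\dim V+\mu-\mu'$. Hence

$$\dim_K\ker\Lambda\le\dim V.$$

In particular, $\ker\Lambda\subseteq K\otimes\Gamma_0$ for a subgroup $\Gamma_0$ generated by finitely many basis elements.

(iv) *A lattice stable under $\tau$.* Choose a basis $(e_\nu)$ of the additive subgroup of $K$ generated by $f_1,\dots,f_s$. Then $f=\sum_\nu e_\nu m_\nu$ on $X$ with vectors $m_\nu\in\mathbb Z^s$. Let $W$ be the span of these vectors, and put $\gamma_\nu:=\prod_i g_i^{m_{\nu i}}$. To obtain (2.2), it suffices to show that each $\gamma_\nu$ is constant on $X$.

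We have $\langle f,\log g\rangle=\sum_\nu e_\nu\log\gamma_\nu$ on $X$. The definition of $Y$ therefore yields

$$\sum_\nu\tau^ne_\nu\otimes[\tau^n\gamma_\nu]\in\ker\Lambda\subseteq K\otimes\Gamma_0\qquad\text{for all }n\ge0.$$

For fixed $n$, the elements $\tau^ne_\nu$ are linearly independent over $\mathbb Z$. Comparing coefficients of the basis elements outside $\Gamma_0$ shows that $[\tau^n\gamma_\nu]\in\Gamma_0$ for all $n$ and $\nu$. These classes thus generate a $\tau$-stable free abelian group $\Gamma_1$ of finite rank $\lambda$.

(v) *Convergence forces $\lambda=0$.* Assume $\lambda\ge1$. Represent a basis of $\Gamma_1$ by products $w_1,\dots,w_\lambda$ of integer powers of the functions $g_i\circ G^n$, and put $y:=(\log w_a)_a$. By hypothesis, $y(G^n(z))$ converges for every $z\in X$. As $\tau$ is injective on $\Gamma_1$, we have

$$y\circ G=My+b\quad\text{on }X \tag{2.3}$$

with a nonsingular integer matrix $M$ and a real vector $b$.

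We claim that the differences $y(z)-y(z')$, for $z,z'\in X$, span $\mathbb R^\lambda$. Suppose that $\langle\alpha,y\rangle$ is constant on $X$. The variety $V$ is defined over $\mathbb R$, and $X$ contains a nonsingular point of $V$. Near that point, $X$ is a real analytic manifold with complexification $V$. So the rational form $\sum_a\alpha_a\,dw_a/w_a$ vanishes on $V$. Taking residues gives $\sum_a\alpha_a\operatorname{div}(w_a)=0$. These divisors are independent over $\mathbb Z$, hence over $\mathbb R$. Thus $\alpha=0$, which proves the claim.

By (2.3), the sequences $M^n(y(z)-y(z'))$ converge, and so the matrices $M^n$ converge. Being integer matrices, they are eventually constant. Since $M$ is nonsingular, it is the identity. Now $y(G^n(z))=y(z)+nb$ forces $b=0$. Consequently $w_1$ is constant on the Zariski dense set $\{z_n:n\in S\}$, contrary to its class being a basis element. ∎

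## 3. IPF procedure

A *problem* $(A,r,c)$ consists of a $k\times\ell$ weight matrix and two vectors of positive marginals. The totals $r_+$ and $c_+$ may differ, and we put $\kappa:=c_+/r_+$. The *IPF sequence* starts at $A(0):=A$ and continues, for even $t$, with

$$a_{ij}(t+1):=\frac{r_i\,a_{ij}(t)}{a_{i+}(t)},\qquad a_{ij}(t+2):=\frac{c_j\,a_{ij}(t+1)}{a_{+j}(t+1)}.$$

For even $t$, let $p(t)$ be the vector of row sums of $A(t)$, so that $D(t)=\langle p(t),\log(p(t)/r)\rangle$. For $t\ge2$ it lies in the hyperplane

$$\mathcal H:=\{p\in\mathbb R^k:p_+=c_+\}.$$

The *cumulative row multipliers* are given by $u(0):=(1,\dots,1)$ and $u(t+2):=u(t)\,r/p(t)$. Primes mark the quantities of a second problem.

Proportional columns stay proportional throughout the procedure. *Merging* them, that is, adding the columns and adding their marginals, leaves all row sums unchanged. We call two problems *equivalent* if, after merging all proportional columns and suitably permuting rows and columns, they have the same marginals and the same matrices $A(t)$ for $t\ge2$. Equivalent problems have the same $D(t)$ for $t\ge2$, so no finer distinction can be drawn from these numbers.

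We use two published results.

- **(F1)** For every problem, the even-step subsequence of $(A(t))$ converges (Gietl and Reffel 2013, Theorem 6.3).
- **(F2)** If some $B\approx A$ has row sums $r$ and column sums $c$, then $(A(t))$ converges at least geometrically to a matrix $\operatorname{diag}(u)A\operatorname{diag}(v)$ with these sums, where $u$ and $v$ are positive (see Brossard and Leuridan 2018, Theorem 2).

A problem is *scalable* if some $B\approx A$ has row sums $\kappa r$ and column sums $c$. Every problem with a positive matrix is scalable. Replacing $r$ by $\kappa r$ does not affect the even steps. Hence (F2) shows that $p(t)\to\kappa r$ at least geometrically in a scalable problem.

**Lemma 3.1** (Positive limits). *For every problem, $\log p(t)$ converges in $\mathbb R^k$.*

*Proof.* Let $t\ge2$ be even and $\mu:=\min_ip_i(t)/r_i$. Then $a_{ij}(t+1)\le a_{ij}(t)/\mu$, and so $a_{+j}(t+1)\le c_j/\mu$. This gives $a_{ij}(t+2)\ge\mu\,a_{ij}(t+1)$ and $p_i(t+2)\ge\mu r_i$. The row sums are thus bounded away from zero, and (F1) applies. ∎

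**Lemma 3.2** (Backward uniqueness). *Fix $r$ and $c$. The double step $A(t)\mapsto A(t+2)$, $t$ even, is injective on the weight matrices of rank $k$ with column sums $c$.*

*Proof.* Let $C=A(t+2)$. There are positive vectors $x$ and $y$ with $A(t+1)=C\operatorname{diag}(y)$ and $A(t)=\operatorname{diag}(x)\,C\operatorname{diag}(y)$. The marginal conditions read $Cy=r$ and $C^\top x=c/y$. Any second solution $(\tilde x,\tilde y)$ satisfies

$$0=\langle x-\tilde x,\,C(y-\tilde y)\rangle=-\sum_jc_j\frac{(y_j-\tilde y_j)^2}{y_j\tilde y_j}.$$

Hence $y=\tilde y$. Since $C$ has rank $k$, also $x=\tilde x$. ∎

For a positive vector $u$, let $C(u)$ be the fitting of $\operatorname{diag}(u)A$ to the column marginals, and let $\varphi(u)$ be its vector of row sums. Both are unchanged when $u$ is multiplied by a scalar. For even $t\ge2$ we have $A(t)=C(u(t))$ and $p(t)=\varphi(u(t))$.

**Lemma 3.3** (Row sums as coordinates). *Let $k\ge2$ and let $A$ have connected support.*

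*(i) The map $\varphi$ is an analytic diffeomorphism from $\{u>0:u_+=1\}$ onto a convex open subset $P$ of $\mathcal H$. The problem is scalable if and only if $\kappa r\in P$.*

*(ii) There is an analytic semialgebraic map $\theta:P\to P$ with $p(t+2)=\theta(p(t))$ for all even $t\ge2$.*

*(iii) Let $\kappa r=\varphi(u^*)$ and $B:=C(u^*)$. Then $\kappa r$ is a fixed point of $\theta$. The derivative $L$ of $\theta$ at this point is similar to the map induced by*

$$\operatorname{diag}(\kappa r)^{-1}B\operatorname{diag}(c)^{-1}B^\top \tag{3.1}$$

*on $\mathbb R^k$ modulo the constant vectors. If $A$ has rank $k$, then $L$ is diagonalizable with positive eigenvalues.*

*Proof.* (i) The map $\xi\mapsto\varphi(e^\xi)$ is the gradient of $\sum_jc_j\log\sum_ia_{ij}e^{\xi_i}$. With $C=C(e^\xi)$, the Hessian is

$$\operatorname{diag}(\varphi(e^\xi))-C\operatorname{diag}(c)^{-1}C^\top. \tag{3.2}$$

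Its quadratic form at $x$ is the sum over $j$ of $c_j$ times the variance of $x$ under the normalized $j$th column of $C$. By connectedness, it is positive unless $x$ is constant. Modulo constants, the gradient is therefore injective with invertible derivative. By (F2), its image consists of the row sum vectors of all matrices $B\approx A$ with column sums $c$. This set is convex.

(ii) Define $\theta(\varphi(u)):=\varphi(u\,r/\varphi(u))$.

(iii) In the coordinate $\xi$, taken modulo constants, $\theta$ becomes $\xi\mapsto\xi+\log r-\log\varphi(e^\xi)$. This map fixes $\log u^*$, and (3.2) shows that its derivative there is (3.1). The matrix (3.1) is similar to $JJ^\top$ for $J=\operatorname{diag}(\kappa r)^{-1/2}B\operatorname{diag}(c)^{-1/2}$, and $J$ has the same rank as $A$. ∎

## 4. Nondegenerate problems

A problem is *nondegenerate* if $k\ge2$ and the set $\{p(t):t=2,4,\dots\}$ is Zariski dense in $\mathcal H$. For $k=2$ this only asks that the row sums take infinitely many values.

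Recall that a subset of a real affine space is Zariski dense precisely when it lies in no semialgebraic set of smaller dimension, and that semialgebraic maps do not raise dimension.

**Lemma 4.1** (Characterization). *For $k\ge2$, a problem is nondegenerate if and only if its support is connected and*

$$\text{no nonzero homogeneous polynomial vanishes at all of }u(2),u(4),\dots \tag{4.1}$$

*In this case $A$ has rank $k$, and $\{p(t):t\in S\}$ is Zariski dense in $\mathcal H$ for every progression $S$ of even steps $t\ge2$.*

*Proof.* If the support is disconnected, the row sums within one component have a constant total, and the problem is degenerate. If it is connected, the equivalence follows from Lemma 3.3 (i), since $\varphi$ and its inverse are semialgebraic.

For even $t\ge2$, the vector $r/u(t+2)=p(t)/u(t)$ lies in the column space of $A$. Thus $\beta^\top A=0$ implies $\sum_i\beta_ir_i/u_i(t+2)=0$ for all these $t$. Removing finitely many points does not affect (4.1), so $\beta=0$.

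Finally, let $S$ have difference $2q$, and suppose that its row sum vectors lie in a semialgebraic set $X\subseteq P$ of dimension less than $k-1$. Then all but finitely many $p(t)$ lie in $X\cup\theta(X)\cup\dots\cup\theta^{q-1}(X)$, which contradicts nondegeneracy. ∎

**Lemma 4.2** (One witness suffices). *Let $k\ge2$, and let $\mathcal F$ be a relatively open convex set of problems with a common connected support. If some problem in the closure of $\mathcal F$ satisfies (4.1), then Lebesgue almost every problem in $\mathcal F$ is nondegenerate.*

*Proof.* Fix a degree $\delta$. For the witness we can choose even steps $t_a\ge2$ such that the square matrix of monomials $(u(t_a)^\alpha)_{a,\,|\alpha|=\delta}$ is nonsingular. Its determinant $\Delta_\delta$ is a rational function of the data and is continuous on the set of all $k\times\ell$ problems. Hence it does not vanish identically on $\mathcal F$. Outside the null set $\bigcup_\delta\{\Delta_\delta=0\}$, condition (4.1) holds. ∎

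A support $E$ is *admissible* if $k\ge2$, it is connected, and it contains $k$ positions lying in distinct rows and distinct columns. The last condition says that some matrix with support $E$ has rank $k$. We consider two families.

- For admissible $E$, the family $\mathcal F_E$ consists of all problems with support $E$.
- For $2\le k\le\ell$ and fixed marginals, the family $\mathcal F_{r,c}$ consists of all problems $(A,r,c)$ with a positive matrix $A$.

The second family covers doubly stochastic scaling. The first covers divergence caused by zeros: if $(i,j)\notin E$, the problems with $r_i/r_++c_j/c_+>1$ form an open set, and each of them has two accumulation points.

**Theorem 4.3** (Genericity). *Almost every problem in $\mathcal F_E$ and almost every problem in $\mathcal F_{r,c}$ is nondegenerate.*

*Proof.* We exhibit witnesses for Lemma 4.2.

For $\mathcal F_E$, admissibility provides a zero-one weight matrix $A^0$, supported within $E$, with exactly one entry $1$ in each column. Put

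$$c_j:=1,\qquad r_i:=\rho_i\,a^0_{i+}, \tag{4.2}$$

where $\rho_1,\dots,\rho_k$ are distinct primes. All even-step matrices equal $A^0$, and $u_i(2n)=\rho_i^n$. The numbers $\rho^\alpha$ are distinct for distinct exponents $\alpha$, so Vandermonde's determinant gives (4.1).

For $\mathcal F_{r,c}$, choose vectors $1,\phi_1,\dots,\phi_{k-1}$ orthonormal for the weights $r/r_+$, and vectors $1,\psi_1,\dots,\psi_{k-1}$ orthonormal for the weights $c/c_+$. Put

$$b_{ij}:=\frac{r_ic_j}{r_+}\Bigl(1+\sum_{a=1}^{k-1}\sigma_a\phi_a(i)\psi_a(j)\Bigr).$$

Here the numbers $\sigma_a\in(0,1)$ have rationally independent logarithms and are so small that $B$ is positive. The matrix $B$ has row sums $\kappa r$ and column sums $c$, and (3.1) maps $\phi_a$ to $\sigma_a^2\phi_a$. So the map $\theta$ belonging to $(B,r,c)$ has an attracting fixed point without resonances.

By Poincaré's linearization theorem (Arnold 1988, Chapter 5), there are analytic coordinates $\zeta$ near such a point in which $\theta$ acts as $\zeta_a\mapsto\sigma_a^2\zeta_a$. Choose $u$ so that the row sums of $C(u)$, formed from $B$, lie close to the fixed point and have all $\zeta_a\ne0$. Take $C(u)$ as the input matrix.

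A nonzero polynomial on $\mathcal H$ is a nonzero convergent power series $\sum_\alpha\beta_\alpha\zeta^\alpha$ in these coordinates. Its value at $p(2n)$ is $\sum_\alpha\beta_\alpha\zeta^\alpha(\sigma^{2\alpha})^n$. The numbers $\sigma^{2\alpha}$ are distinct and accumulate only at zero. Thus one term dominates, and the value is nonzero for large $n$. The problem is nondegenerate and satisfies (4.1). ∎

The functions $\Delta_\delta$ have rational coefficients. In $\mathcal F_E$ it is therefore sufficient that the positive entries of $A$, $r$ and $c$ be algebraically independent over $\mathbb Q$.

## 5. Identifiability of the IPF sequence

We recover first the row sums, then their labels, and finally the matrices. In the next two lemmas, $(A,r,c)$ is a nondegenerate problem with $k$ rows. The problem $(A',r',c')$ has $k'\le k$ rows and satisfies $D'(t)=D(t)$ for all large even $t$.

**Lemma 5.1** (Row sums up to permutations). *We have $k'=k$. For all large even $t$ there are permutation matrices $Q_t$, periodic in $t$, with $p'(t)=Q_t\,p(t)$ and $r'=Q_t\,r$.*

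*Proof.* Let $\Omega$ be the set of pairs of matrices having the supports of $A$ and $A'$. Let $F$ perform a double step on each, with the respective marginals. In terms of the two row sum vectors, put

$$f:=(p,-p'),\qquad g:=(p/r,\;p'/r').$$

Then $\langle f,\log g\rangle$ is the difference of the two divergences. Lemma 3.1, applied to all pairs in $\Omega$, verifies the convergence hypothesis of Theorem 2.2. Hence the large even steps split into finitely many progressions $S$ of equal difference, each with a rational subspace $W\subseteq\mathbb R^k\times\mathbb R^{k'}$ as in (2.2). Fix one of them. By Lemma 4.1, the vectors $p(t)$, $t\in S$, are Zariski dense in $\mathcal H$.

These vectors span $\mathbb R^k$, so $W$ projects onto the first factor. The same is true of $W^\perp$. Otherwise its projection, being rational, would be orthogonal to a nonzero integer vector $m$. Then $\prod_ip_i^{m_i}$ would be constant along $S$, and hence on $\mathcal H$. This is impossible, because $p_1,\dots,p_k$ are pairwise nonproportional irreducible polynomials on $\mathcal H$.

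It follows that $k+k'=\dim W+\dim W^\perp\ge2k$. Thus $k'=k$, both projections are bijective, and

$$W=\{(x,-Qx):x\in\mathbb R^k\},\qquad W^\perp=\{(Q^\top y,y):y\in\mathbb R^k\}$$

for an invertible rational matrix $Q=((q_{hi}))$. By (2.2), we have $p'(t)=Qp(t)$, and $\log p(t)-Q^\top\log p'(t)$ is constant along $S$. With positive constants $\gamma_i$, this means

$$p_i=\gamma_i\prod_h(Qp)_h^{\,q_{hi}}\qquad\text{for }p=p(t),\ t\in S. \tag{5.1}$$

Raise (5.1) to a power that clears the denominators of the exponents. By density, the result is an identity of rational functions on $\mathcal H$. The polynomials $(Qp)_h$ have degree at most one and are linearly independent on $\mathcal H$. By unique factorization, exactly one of them is proportional to $p_i$, and its exponent $q_{hi}$ equals one. Row $h$ of $Q$ is then the $i$th unit vector. As this holds for every $i$, the matrix $Q$ is a permutation matrix.

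The equation $D(t)=D'(t)$ now reads $\langle p(t),\log(Q^\top r')-\log r\rangle=0$ for $t\in S$. The vectors $p(t)$ span $\mathbb R^k$, and so $r'=Qr$. ∎

**Lemma 5.2** (A single permutation). *If the entries of $r$ are pairwise distinct, or if $(A,r,c)$ is scalable, then $Q_t$ does not depend on $t$.*

*Proof.* In the first case, the equation $r'=Q_tr$ determines $Q_t$.

In the second case, let $2q$ be a period of $(Q_t)$. Relabel the rows of the second problem so that $Q_{t_0}$ is the identity for some large even $t_0$. Then $r'=r$, $c'_+=c_+$ and $Q_tr=r$. The second problem is nondegenerate, since its row sums agree with those of the first along a progression. By Lemma 4.1, both matrices have connected support and rank $k$.

As $p(t)\to\kappa r$ geometrically, the same holds for $p'(t)$. Therefore $\kappa^{t/2}u'(t)$ converges to a positive vector, which $\varphi'$ maps to $\kappa r$. Thus $\kappa r\in P'$, and Lemma 3.3 (iii) applies to both problems.

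On the convex open set $P\cap Q_t^{-1}P'$, which contains $\kappa r$, consider the equation

$$\theta'(Q_tp)=Q_{t+2}\,\theta(p). \tag{5.2}$$

Its solution set is semialgebraic and contains the Zariski dense set $\{p(t+2qn):n\ge0\}$. So it has interior points, and (5.2) holds throughout by analyticity. Differentiation at $\kappa r$ gives

$$L'Q_t=Q_{t+2}L\quad\text{on }\{x\in\mathbb R^k:x_+=0\}.$$

Over one period starting at $t_0$, this yields $(L')^q=L^q$. Both maps are diagonalizable with positive eigenvalues, whence $L'=L$. Now $Q_{t+2}=LQ_tL^{-1}$ shows inductively that every $Q_t$ fixes all vectors with sum zero. Hence every $Q_t$ is the identity. ∎

**Theorem 5.3** (Identifiability). *Let $(A,r,c)$ be a nondegenerate problem with $k$ rows that has pairwise distinct row marginals or is scalable. Let $(A',r',c')$ be any problem with at most $k$ rows and any number of columns. If $D'(t)=D(t)$ for all large even $t$, then the two problems are equivalent.*

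*Proof.* By Lemmas 5.1 and 5.2, we may relabel the rows so that $r'=r$ and $p'(t)=p(t)$ for all even $t\ge t_0$, where $t_0\ge2$ is even. Merge the proportional columns in both problems. This preserves the row sums, and hence nondegeneracy.

Let $b_j$ be the $j$th column of $A(t_0)$ divided by $c_j$, and define $b'_j$ likewise. In each problem these are pairwise distinct probability vectors. From step $t_0$ on, both procedures accumulate the same row multipliers $v=u(t)/u(t_0)$. Equality of the row sums at step $t$ says that

$$v_i\sum_j\frac{c_j\,b_{ij}}{\langle v,b_j\rangle}=v_i\sum_j\frac{c'_j\,b'_{ij}}{\langle v,b'_j\rangle}\qquad\text{for all }i.$$

Dividing by $v_i$ and summing over $i$, we obtain

$$\sum_j\frac{c_j}{\langle v,b_j\rangle}=\sum_j\frac{c'_j}{\langle v,b'_j\rangle}. \tag{5.3}$$

By (4.1), this homogeneous equation holds identically in $v$. Distinct probability vectors give distinct polar hyperplanes. Comparing poles in (5.3) therefore shows that the pairs $(b_j,c_j)$ are the pairs $(b'_j,c'_j)$ in some order.

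After relabeling the columns, we have $c'=c$ and $A'(t_0)=A(t_0)$. This matrix has rank $k$. Lemma 3.2 carries the equality back to step $2$, and all later steps then agree. ∎

If both input matrices are square, the equation $A(2)y=r$ also determines $A(1)=A(2)\operatorname{diag}(y)$. The input matrix is then known up to permutations and the row factors that the first step erases.

Almost every problem in $\mathcal F_E$ has distinct row marginals, and every problem in $\mathcal F_{r,c}$ is scalable. Theorem 4.3 thus gives the following.

**Corollary 5.4** (Generic identifiability). *Almost every problem in $\mathcal F_E$, and almost every problem in $\mathcal F_{r,c}$, is determined up to equivalence, among all problems with at most $k$ rows, by any tail of its sequence $(D(t))$.*

Kronecker products show why two of the hypotheses are needed.

**Example 5.5.** Let $A$ be a positive invertible $2\times2$ matrix, and let $r$ and $c$ be probability vectors.

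(i) The problem $(A\otimes A,\ \frac12\,r\otimes r,\ \frac12\,c\otimes c)$ has the matrices $\frac12A(t)\otimes A(t)$ for $t\ge1$. I-divergence is additive on products of probability matrices, so the divergences equal $D(t)$ for $t\ge2$. The bound on the number of rows therefore cannot be dropped, even among positive invertible matrices.

(ii) Let $B$ range over the positive invertible $2\times2$ matrices with fixed probability marginals $\tilde r$ and $\tilde c$. The problem $(A\otimes B,\ r\otimes\tilde r,\ c\otimes\tilde c)$ has the matrices $A(t)\otimes B$, and its divergences do not depend on $B$. This gives a continuum of inequivalent scalable $4\times4$ problems with the same divergences. Nondegeneracy therefore cannot be replaced by positivity and full rank.

## 6. Finitely many I-divergences

Once the number of columns is bounded too, a window of fixed length carries as much information as a tail, however late the window begins.

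**Theorem 6.1** (Finite windows). *For all $k$ and $\ell$ there is a number $N=N(k,\ell)$ such that the following holds among problems with at most $k$ rows and at most $\ell$ columns.*

*(i) If the divergences of two problems agree at $N$ consecutive even steps, they agree at all later even steps.*

*(ii) A $k\times\ell$ problem satisfying the hypotheses of Theorem 5.3 is determined up to equivalence by its divergences at any $N$ consecutive even steps.*

*(iii) Each of the families $\mathcal F_E$ and $\mathcal F_{r,c}$ has an open dense subset of full measure whose members are determined up to equivalence by $D(2),\dots,D(2N)$.*

*Proof.* (i) For two fixed supports, the differences $D(t)-D'(t)$, $t=0,2,\dots$, are definable analytic functions of the positive data. By Lemma 2.1, finitely many of them have the same common zeros as all of them. There are only finitely many pairs of supports, so one $N$ serves for the window starting at $t=0$. For a later window, restart both procedures at its first step.

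(ii) Combine part (i) with Theorem 5.3.

(iii) Equivalence is a semialgebraic relation. Hence the members of the family that share $D(2),\dots,D(2N)$ with an inequivalent problem form a definable set. It is a null set by part (ii) and Theorem 4.3. So it has smaller dimension than the family, and its closure does too. ∎

In particular, the conclusion holds for a dense set of rational data in $\mathcal F_E$. The proof gives no value for $N$. Locally, however, the exact number of divergences required can be found by the usual rank argument of observability theory.

Let $E$ be admissible, and assume that no two columns have their only positive entry in the same row. Almost every matrix with support $E$ is then free of proportional columns. Let $\Omega_E$ be the set of problems in $\mathcal F_E$ whose input matrix already has column sums $c$. It is an orthant with coordinates $(A,r)$, of dimension

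$$d:=|E|+k.$$

**Theorem 6.2** (Divergences as local coordinates). *Under these assumptions and for every even $t\ge0$, the map*

$$\Omega_E\to\mathbb R^d,\qquad(A,r)\mapsto\bigl(D(t),D(t+2),\dots,D(t+2d-2)\bigr)$$

*has an analytic local inverse near almost every point. No set of fewer than $d$ divergences is injective on a nonempty open subset of $\Omega_E$.*

*Proof.* The second assertion holds for reasons of dimension. For the first, let $T:\Omega_E\to\Omega_E$ be the double step, and let $\omega_n$ be the differential of $D(2n)$, so that $\omega_{n+1}=T^*\omega_n$. By Lemma 3.2, $T$ is injective on a dense open set, and so its Jacobian determinant is not identically zero. Hence $T^*$ preserves both linear dependence and linear independence over the field of quotients of analytic functions.

Let $m$ be least such that $\omega_m$ lies in the span of $\omega_0,\dots,\omega_{m-1}$ over this field. Repeated pullback shows that every $\omega_n$ lies in this span. Suppose $m<d$. Then $(D(0),\dots,D(2N-2))$ has constant rank less than $d$ on some nonempty open set. Through every point of that set passes a curve along which these $N$ values are constant.

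The witness (4.2) lies in the closure of $\Omega_E$. By Lemma 4.2, we can therefore choose the point to be nondegenerate, with distinct row marginals and without proportional columns. All nearby points of the curve are equivalent to it by Theorem 6.1 (ii). They have rank $k$ and no proportional columns, so by Lemma 3.2 they arise from it by permuting rows and columns. There are only finitely many such points, a contradiction.

Thus $\omega_0,\dots,\omega_{d-1}$ are independent, and so are their pullbacks under $T^{t/2}$. The Jacobian determinant of the map in question is a nonzero analytic function, and the inverse function theorem applies almost everywhere. ∎

**Remark 6.3.** Matrices with linearly independent columns are handled by transposition. The even-step divergences of the problem $(A(1)^\top,c,r)$ are the numbers $\mathrm I\,(A(t)\mid A(t+1))$ for odd $t$, and the results above apply to that problem under the corresponding hypotheses.

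## 7. Outlook

Our results concern exact values of the divergences. Theorem 6.2 implies local Lipschitz stability almost everywhere, but we have no bound on the constant and no efficient reconstruction method. We also do not know whether $d+1$ consecutive values suffice generically for global uniqueness.

Supports on which every matrix has rank less than $\min\{k,\ell\}$ are not covered. Nor do we know whether Theorem 5.3 holds for all nondegenerate problems that have repeated row marginals and are not scalable. Only Lemma 5.2 would have to be extended for this. Finally, Example 5.5 raises the question of whether all larger problems with the divergences of a given nondegenerate problem can be built from its Kronecker powers.

## References

Aas E (2014) Limit points of the iterative scaling procedure. Annals of Operations Research 215:15–23

Arnold V (1988) Geometrical methods in the theory of ordinary differential equations, 2nd edn. Springer, New York

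Ax J (1971) On Schanuel's conjectures. Annals of Mathematics 93:252–268

Baradat A, Ventre E (2022) Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution. arXiv:2207.02977

Brossard J, Leuridan C (2018) Iterated proportional fitting procedure and infinite products of stochastic matrices. In: Séminaire de Probabilités XLIX, Springer. Numbering as in arXiv:1606.09126

Cohen A, Nathanson M (2019) Sinkhorn limits in finitely many steps. arXiv:1912.00095

Csiszár I (1975) I-divergence geometry of probability distributions and minimization problems. Annals of Probability 3:146–158

Csiszár I, Tusnády G (1984) Information geometry and alternating minimization procedures. Statistics & Decisions, Supplement Issue 1:205–237

Deming W, Stephan F (1940) On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. Annals of Mathematical Statistics 11:427–444

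van den Dries L (1998) Tame topology and o-minimal structures. Cambridge University Press, Cambridge

van den Dries L, Miller C (1994) On the real exponential field with restricted analytic functions. Israel Journal of Mathematics 85:19–56

Gietl C, Reffel F (2013) Accumulation points of the iterative proportional fitting procedure. Metrika 76:783–798. Numbering as in Preprint 07/2012, Institut für Mathematik, Universität Augsburg

Knight P (2008) The Sinkhorn–Knopp algorithm: convergence and applications. SIAM Journal on Matrix Analysis and Applications 30:261–275

Kruithof J (1937) Telefoonverkeersrekening. De Ingenieur 52:E15–E25

Léger F (2021) A gradient descent perspective on Sinkhorn. Applied Mathematics & Optimization 84:1843–1855

Scanlon T (2011) A Euclidean Skolem–Mahler–Lech–Chabauty method. Mathematical Research Letters 18:833–842

Sontag E (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. Journal of Nonlinear Science 12:553–583

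Tougeron JC (1991) Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. Annales de l'Institut Fourier 41:823–840

Wang G (2026) Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973
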